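# Limits of Stepsize Tuning for MRF Minimization by Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent solves the dual of the Markov Random Field (MRF) relaxation at the rate $O(1/\sqrt K)$ in $K$ iterations. We ask whether a better stepsize rule can improve this guarantee. For every semimetric prior that is not Monge, including the three-label Potts prior, we construct an MRF with $O(\log K)$ nodes and costs of size $O(\log K)$, together with a tree decomposition. The relaxation is tight and has optimal multipliers of bounded $\ell_1$-norm. Yet Euclidean projection from zero multipliers keeps a dual gap of at least $1/(85\sqrt K)$ for $K$ iterations under *every* sequence of stepsizes in $[0,1]$, and entropy projection does not move. The result extends to fixed weights of bounded ratio, to any stepsize limit at proportionally larger costs, and to unlimited stepsizes under hard constraints. For Monge priors, a geometric schedule converges linearly in polynomially many iterations on every tree decomposition.

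## 1 Introduction

Dual decomposition is a standard way to solve the LP relaxation of an MRF. The graph is split into trees, and a master moves unary costs between them. The master can follow subgradients [3], at a cost of $O(1/\epsilon^2)$ iterations for accuracy $\epsilon$, or it can smooth the dual [4,5], at a cost of $O(1/\epsilon)$. Luong, Parpas, Rueckert and Rustem [1,2] refined the first approach with weighted entropy and Euclidean projections. They rely on an adaptive stepsize to offset its slower rate in practice. Their rule estimates the distance to the optimum from the dual gap, and they leave the relationship between the gap and the feasible set as an open direction.

Existing lower bounds do not say whether some stepsize rule removes the $1/\epsilon^2$. The black-box bound [6], also used in recent work on optimal subgradient methods [7], needs about as many variables as iterations. An MRF dual is polyhedral, so suitable geometric stepsizes converge linearly on each fixed instance [8]. Recent negative results on stepsizes concern a particular rule, such as Polyak's [9], or, in the smooth case, choose the function after the schedule [10]. The closest work is by Průša and Werner [11,12], who encode arbitrary linear programs in three-label relaxations, including Potts relaxations. We borrow their idea of using label probabilities to add numbers and build powers of two. This produces ill-conditioning, but does not by itself prevent a method from making progress with long steps.

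In this paper, we add a component that makes long steps useless. It gives a potential function that can decrease only slightly in one iteration, however long the step is. One instance therefore defeats all stepsize rules in the allowed range, even rules that know the optimum. To our knowledge, no such bound was known for MRF dual decomposition.

Our contributions are the following.

- For every non-Monge semimetric prior, we construct an MRF with $O(\log(1/\epsilon))$ nodes and a tree decomposition on which the method of [1] needs $\Omega(1/(\kappa\epsilon^2))$ iterations (Theorem 1). Here $\kappa$ bounds the ratio of the fixed weights. The stepsizes are arbitrary below a limit set in advance, and no limit is needed with hard constraints.
- We show that the condition on the prior cannot be relaxed. For Monge priors, a geometric schedule converges linearly with a polynomial iteration bound (Theorem 2).
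- We relate the dual gap to the distance from the optimum. Their ratio is bounded independently of the graph for Monge priors, and can be exponential in the graph size for every other semimetric prior.

## 2 Background

Let the labels be $1,\dots,L$, with $L\ge2$. A *prior* is a semimetric $d$ on the labels: it is symmetric, zero on the diagonal and positive elsewhere. We consider energies

$$E(x)=\sum_a\theta_{a,x_a}+\sum_{ab}w_{ab}\,d(x_a,x_b),\qquad w_{ab}\ge0,$$

with minimum $E^*$. Constants in $O(\cdot)$ may depend on $d$.

A decomposition is a family of trees, called slaves, that covers all nodes and contains each edge exactly once. Let $T(a)$ be the set of trees containing $a$. Multipliers $\lambda^t_{a,i}$ satisfy $\sum_{t\in T(a)}\lambda^t_{a,i}=0$. The energy $E^t_\lambda$ of slave $t$ consists of its edge costs and the unary costs $\theta_{a,i}/|T(a)|+\lambda^t_{a,i}$. The dual function satisfies

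$$F(\lambda):=\sum_t\min_xE^t_\lambda(x)\le E^*.$$

We write $F^*$ for its maximum and call $F^*-F(\lambda)$ the dual gap.

**Weighted Euclidean Projection:** Start from $\lambda^0=0$. At iteration $k$, let $\bar x^t$ be the indicator vector of any minimizer of slave $t$. With fixed weights $\alpha_{a,i}>0$ and a stepsize $\eta_k\ge0$, the Euclidean step of [1] is

$$\lambda^t_{a,i}\leftarrow\lambda^t_{a,i}+\frac{\eta_k}{\alpha_{a,i}}\Big(\bar x^t_{a,i}-\frac1{|T(a)|}\sum_{t'\in T(a)}\bar x^{t'}_{a,i}\Big).\tag{1}$$

Unit weights give the method of [3]. We denote the gap at iteration $k$ by $\delta_k$.

**Entropy Projection:** The other step of [1] changes the share of $\theta_{a,i}$ given to each tree, initially $1/|T(a)|$. It multiplies the share by $\exp(c\,\theta_{a,i}\bar x^t_{a,i})$, with $c$ set by the stepsize and weight, and renormalizes.

**Monge Priors:** We call $d$ *Monge* if, for some ordering of the labels,

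$$d(i,j)+d(i',j')\le d(i,j')+d(i',j)\qquad\text{for all } i<i',\ j<j'.\tag{2}$$

Two-label priors, $|i-j|$ and $(i-j)^2$ are Monge. Condition (2) gives $d(i,j)+d(j,l)\le d(i,l)$ for $i<j<l$. Hence three labels that satisfy all triangle inequalities strictly rule it out, as happens for Potts priors with $L\ge3$.

The next lemma finds three useful labels in any non-Monge prior. It is in the spirit of the classification of conservative languages [13]. Write $f_{jj'}(i)=d(i,j)-d(i,j')$.

**Lemma 1.** *If $d$ is not Monge, there are three labels such that each is the unique minimizer, among the three, of some $f_{jj'}$.*

*Proof.* Let $f$ range over the functions $f_{jj'}$, a family closed under negation. Say that $k$ is *between* $i$ and $l$ if $f(k)$ lies weakly between $f(i)$ and $f(l)$ for every $f$. If the conclusion fails, every triple has a label between the other two. We derive (2).

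For $j\ne j'$ we have $f_{jj'}(j)<0<f_{jj'}(j')$. So $h(i,l)=\sum_f|f(i)-f(l)|$ is a metric, and betweenness is equality in its triangle inequality. Choose $p,q$ at maximum distance. Every other label is then between $p$ and $q$.

Suppose $p$ is between two other labels $k\ne l$, and put $f^\circ=f-f(p)$. Since $k$ and $l$ are both between $p$ and $q$, we get $f^\circ(k)f^\circ(l)=0$ for every $f$. Now $f_{pk}^\circ(k)\neq0$ and $f_{pl}^\circ(l)\ne0$, so $f_{pk}^\circ(l)=f_{pl}^\circ(k)=0$. Then $f^\circ_{kl}=f^\circ_{pl}-f^\circ_{pk}$ is nonzero at both $k$ and $l$, a contradiction.

Thus, of any two labels, the one closer to $p$ is between $p$ and the other. Order the labels by distance from $p$. Every $f$ is monotone in this order. For $j<j'$, the inequality $f_{jj'}(j)<f_{jj'}(j')$ makes $f_{jj'}$ nondecreasing, which is (2). □

## 3 The Hard Instance

Fix an integer $m\ge1$, a weight ratio $1\le\kappa\le4^{m-1}$ and a stepsize limit $S\ge1$. Following the familiar pricing interpretation of dual decomposition [3], we first describe the slaves as producers and consumers. We then realize them as trees.

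**Ports:** A port will be a node shared by two slaves, its producer and its consumer. There are three kinds:

- 13 *goods* $g_1,\dots,g_{13}$;
- 26 *tokens* $s_1,s_1',\dots,s_{13},s_{13}'$;
- the members of $2m+1$ disjoint pairs $P_0,\dots,P_{2m}$.

Ports other than goods are called *resources*.

**Operations:** The slaves and their operations are listed below, with $R=100\kappa S$.

| Slave | Main operations | Side operations |
|---|---|---|
| $A$ | produce all goods and both ports of $P_0$ (the *batch*) | consume $s_i$ and produce $g_i$ |
| $B$ | consume one good | consume $s_i'$ and $g_i$ |
| $C_j$, $1\le j\le m$ | consume both ports of $P_{j-1}$ and produce one of $P_j$ | for $j=m$ only: *import*, that is, produce a port of $P_m$ for a fee $R$ |
| $C_j$, $m<j\le2m$ | consume one port of $P_{j-1}$ and produce both of $P_j$ | |
| $D$ | consume one port of $P_{2m}$ and produce one token | |

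The consumer of each resource has one more side operation: it may *discard* the resource, consuming it with no other effect. A *plan* of a slave is a set of its operations that use disjoint ports and include at most one main operation. The empty plan is allowed.

**Prices:** Given port prices $\pi_e$, the profit of a plan is the price of what it produces, minus the price of what it consumes, minus fees. Let $\Gamma_t(\pi)\ge0$ be the maximum profit of slave $t$, and let $\Gamma=\sum_t\Gamma_t$. Write $\pi(P_j)$ for the sum of the two prices in $P_j$.

Put $z_j=2^{\min(j,2m-j)}$. Set $z_e=z_j$ on $P_j$, $z_e=1$ on tokens and $z_e=0$ on goods. Then

$$\sum_ez_e=6\cdot2^m+22\le17\cdot2^m.\tag{3}$$

A *price process* starts at $\pi^0=2^{-m}z$. At each iteration, every slave chooses a plan of maximum profit, and

$$\pi_e^{k+1}=\pi_e^k+\frac{\eta_k}{a_e}\big([e\text{ is consumed}]-[e\text{ is produced}]\big).\tag{4}$$

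The numbers $a_e\in[1,\kappa]$ are fixed, and the $\eta_k\in[0,S]$ are arbitrary.

**Lemma 2.** *In a price process, resource prices are at least $-S$ and prices of goods are at most $S$. All prices have absolute value at most $Q:=2R+(4m+16)S$.*

*Proof.* Prices start in $[0,1]$ and move by at most $S$ per iteration. Every chosen operation has nonnegative profit, since it could be dropped.

A resource with negative price is consumed, since otherwise it could be discarded at a profit. Its price therefore does not fall. A good with positive price is not consumed, since the operation could be dropped or replaced by discarding its token. Its price therefore does not rise. This proves the first two bounds.

A port of $P_m$ priced above $R$ is produced, so prices in $P_m$ never exceed $R+S$. We propagate this bound in both directions.

- Let $j\le m$, and let $U\ge0$ bound the prices in $P_j$. A consumed port of $P_{j-1}$ has price at most $U+S$, because its partner has price at least $-S$. So $U+2S$ bounds the prices in $P_{j-1}$.
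- Let $j>m$, and let $U\ge0$ bound the prices in $P_{j-1}$. If a port of $P_j$ has price above $U+S$, then $\pi(P_j)>U$, and every optimal plan of $C_j$ produces both ports. So $U+2S$ bounds the prices in $P_j$.

Hence all prices in pairs are at most $U_*=R+(2m+1)S$.

A good produced by a side operation has nonnegative price, since the token could be discarded instead. A good produced by the batch has price at least $-2U_*-12S$. So prices of goods stay at or above $-2U_*-13S$. Finally, the price of a consumed token is at most the absolute price of its good. So token prices never exceed $2U_*+14S=Q$. □

**Realization as an MRF:** The next lemma turns the slaves into trees with the given prior.

**Lemma 3.** *Let $d$ be a non-Monge prior. There is an MRF with prior $d$ and a tree decomposition with the following properties.*

1. *It has $O(m)$ nodes and costs of absolute value $O((m+\kappa)S)$. The trees have bounded size, and each node lies in at most two of them.*
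2. *$F^*=E^*=0$, and some maximizer has $\|\lambda^*\|_\infty=1$ and $\|\lambda^*\|_1\le34$.*
3. *Every run of (1) with weights in $[1,\kappa]$ and stepsizes in $[0,S]$ induces a price process with $\delta_k=\Gamma(\pi^k)$. Entropy steps inserted anywhere in the run have no effect.*

*Proof.* Name the labels of Lemma 1 as $1,2,3$. Large unary costs can restrict any node to a list of labels. A *Boolean* node has the list $\{1,2\}$, read as on and off. An edge between Boolean nodes costs zero exactly when they agree.

*Links.* For $i\in\{1,2,3\}$, take $f_{jj'}$ from Lemma 1 and a number $\beta$ that strictly separates $f_{jj'}(i)$ from its other two values on the triple. For $l\in\{1,2,3\}$ and $u\in\{j,j'\}$, consider

$$d(l,u)-\beta[u=j]-\min\{d(l,j)-\beta,\ d(l,j')\}.$$

This is $d$ plus unary terms. It is nonnegative, and it vanishes exactly when $[l=i]=[u=j]$. Join two nodes $a,b$, with lists inside $\{1,2,3\}$, by such edges to a new node with list $\{j,j'\}$. This *$i$-link* can have cost zero exactly when $[x_a=i]=[x_b=i]$.

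*Sums.* To enforce $X+Y=Z$ on the $0/1$ values of Boolean nodes, take a node $c$ with list $\{1,2,3\}$. Give it a 1-link to $X$, a 2-link to $Z$, and a 3-link to a new node with list $\{2,3\}$. Give that node a 2-link to $Y$. The labels $1,2,3$ of $c$ then force $(X,Y,Z)=(1,0,1),(0,0,0),(0,1,1)$ respectively. Longer sums are built from partial sums, and $X\le Z$ is built with a slack variable.

*Slaves.* Give each slave a private Boolean variable for each of its ports. Its plans are the solutions of the following system, where all variables are Boolean and local to the slave. We write $p,p'$ for the consumed pair and $o,o'$ for the produced pair.

- $A$: $g_i=r+t_i$, $\ t_i\le s_i$, $\ o=o'=r$.
- $B$: $g_i=b_i+t_i$, $\ t_i\le s_i'$, $\ \sum_ib_i=r$.
- $C_j$, $j<m$: $r\le p$, $\ r\le p'$, $\ r=o+o'$.
- $C_m$: $r\le p$, $\ r\le p'$, $\ r=t+t'$, $\ o=t+v$, $\ o'=t'+v'$, where $v,v'$ are the imports.
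- $C_j$, $j>m$: $t\le p$, $\ t'\le p'$, $\ r=t+t'$, $\ o=o'=r$.
- $D$: $t\le p$, $\ t'\le p'$, $\ r=t+t'$, $\ r=\sum_i(s_i+s_i')$.

Each system has a tree as its incidence graph, so it gives a tree MRF of bounded size. Attach each port, as a Boolean leaf, by one edge to its private variable. Only ports are shared between slaves.

Scale the constraint costs so that they vanish on labellings that encode plans and are at least $M:=28(Q+2)+1$ on all others. Use the same list costs on a port in both of its slaves, so that the even split of $\theta$ reproduces them. On the private variable of port $e$, charge $-\pi^0_e$ in the producer and $+\pi^0_e$ in the consumer when it is on. Charge $R$ for each import. This gives property 1. The unary costs of ports vanish on labels 1 and 2.

*Multipliers.* If $t$ is the producer of $e$, put

$$\mu_e=\lambda^t_{e,1}-\lambda^t_{e,2},\qquad \pi_e=\pi^0_e-\mu_e.$$

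Relative to the empty plan, the energy of a plan is minus its profit. The energies of the empty plans sum to zero. Hence

$$F(\lambda)\le-\Gamma(\pi)\quad\text{for every }\lambda,\tag{5}$$

with equality when all slave minimizers encode plans.

Call $\lambda$ *regular* if, at each port, $|\pi_e|\le Q$, the multipliers of labels 1 and 2 have nonpositive product, and all other multipliers are zero. A slave has at most 28 ports. At a regular $\lambda$, each port and its private charge can lower the energy, relative to the empty plan, by at most $|\mu_e|+1\le Q+2$. By the choice of $M$, all minimizers then encode plans.

Define $\lambda^*$ by giving label 1 of port $e$ the multiplier $\pi^0_e$ in the producer and $-\pi_e^0$ in the consumer, with all other multipliers zero. It is regular and has $\pi=0$. So $F(\lambda^*)=0$, which is the energy of the labelling in which all plans are empty. With (3), this gives property 2.

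As long as minimizers encode plans, update (1) moves only the multipliers of labels 1 and 2 at ports, and it preserves $\alpha_{e,1}\lambda^t_{e,1}+\alpha_{e,2}\lambda^t_{e,2}=0$. It induces (4), with $a_e$ the harmonic mean of $\alpha_{e,1}$ and $\alpha_{e,2}$. By induction and Lemma 2, every iterate is regular. Finally, $\theta_{e,i}\bar x^t_{e,i}=0$ at every port, so entropy steps change nothing. □

## 4 Convergence Analysis

The optimum is at $\pi=0$, so the prices in $P_m$ must fall from 1 to 0. We show that real progress requires every slave except $B$ to be idle. At such a moment twelve goods have nearly equal prices, and this limits the progress independently of the stepsize.

### 4.1 Lower Bound

Put $y_e=a_e\pi_e$. Consumption raises $y_e$ by $\eta_k$, and production lowers it by $\eta_k$. Define the trimmed sum

$$H(y)=\sum_{i=1}^{13}y_{g_i}-\max_iy_{g_i}-\min_iy_{g_i}.$$

Shifting all goods by $\eta$ shifts $H$ by $11\eta$. If twelve goods are fixed, with smallest value $u$ and largest value $v$, then $H$ is a constant plus the thirteenth value clipped to $[u,v]$. So moving one good by $\eta\ge 0$ in either direction changes $H$ by at most $\min(\eta,v-u)$.

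Give the resources the coefficients

$$c_e=\begin{cases}4z_j+1,&e\in P_j,\ j<m,\\ 4z_j-1,&e\in P_j,\ j\ge m,\\ 2,&e\text{ a token},\end{cases}$$

and define the potential

$$W=\sum_{e\text{ resource}}c_ey_e-H(y).$$

Its initial value is $W_0=2^{-m}Z$, where $Z=\sum_{e\text{ resource}} c_ea_ez_e$. The pair $P_m$ alone gives

$$Z\ge\sum_{e\in P_m}c_ez_e=2(4\cdot2^m-1)2^m\ge7\cdot4^m.\tag{6}$$

**Lemma 4.** *Every price process satisfies $W_k\ge(1-\kappa4^{-m})^kW_0$.*

*Proof.* We use induction on $k$. If no operation is chosen, $W$ does not change. Otherwise there are three cases.

*Case 1: an import is chosen.* The imported port has price at least $R$ before the step, and at least $R-S\ge99\kappa S$ after it. Its coefficient is at least $3\cdot2^m$. Since $c_e\le5z_e$, (3) gives $\sum_ec_e+11\le91\cdot2^m$. In particular, $W_0\le91\kappa2^m$. By Lemma 2, resources have $y_e\ge-\kappa S$ and goods have $y_e\le\kappa S$. Therefore

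$$W_{k+1}\ge(297-91)\,\kappa S\,2^m\ge W_0.$$

*Case 2: there is no import, and some operation other than a main operation of $B$ is chosen.* Apply the chosen operations to $y$ one at a time. Their effects are bounded as follows.

| Operation | Change in $W$ is at least $\eta_k$ times |
|---|---|
| batch | $-2\cdot5+11=1$ |
| main operation of $C_j$, $j\le m$ | $2(4z_{j-1}+1)-(8z_{j-1}+1)=1$ |
| main operation of $C_j$, $j>m$ | $(8z_j-1)-2(4z_j-1)=1$ |
| main operation of $D$ | $3-2=1$ |
| side operation on a token and a good | $2-1=1$ |
| discard | $2$ |
| main operation of $B$ | $-1$ |

The last row occurs at most once, and some other row occurs. Hence $W_{k+1}\ge W_k$.

*Case 3: the only chosen operation is that $B$ consumes one good $g_b$.* No resource is discarded, so all resource prices are nonnegative. Let $\tau\ge0$ be the largest token price.

Since $D$ is idle, both ports of $P_{2m}$ have price at least $\tau$. Since $C_j$ is idle for $j>m$, both ports of $P_{j-1}$ have price at least $\pi(P_j)$. So both ports of $P_m$ have price at least $2^m\tau$.

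For $i\ne b$, neither $A$ nor $B$ can gain by adding its side operation on $g_i$. Thus $|\pi_{g_i}|\le\tau$, and twelve goods have $|y_{g_i}|\le\kappa\tau$. It follows that $H\le11\kappa\tau$, and that the step changes $H$ by at most $2\kappa\tau$, whatever $\eta_k$ is. By (6) and $\kappa\le4^{m-1}$,

$$W_k\ge(7\cdot4^m-11\kappa)\tau\ge2\cdot4^m\tau.$$

Hence $W_{k+1}\ge W_k-2\kappa\tau\ge(1-\kappa4^{-m})W_k$. □

**Lemma 5.** *For every price vector, each resource satisfies $\pi_e\le14z_e\Gamma$, and $W\le15Z\,\Gamma$.*

*Proof.* A single operation is a plan, so its profit is at most $\Gamma_t$. The main operations of $B$ give $\pi_{g_i}\ge-\Gamma_B$. The batch then gives $\pi(P_0)\le\Gamma_A+13\Gamma_B$. Adding the inequalities for the two main operations of $C_j$ gives

$$\pi(P_j)\le2\pi(P_{j-1})+2\Gamma_{C_j}\quad(j\le m),$$

$$2\pi(P_j)\le\pi(P_{j-1})+2\Gamma_{C_j}\quad(j>m).$$

In both cases $\pi(P_j)/z_j\le\pi(P_{j-1})/z_{j-1}+\Gamma_{C_j}$. So $\pi(P_j)\le13z_j\Gamma$ for all $j$.

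Discarding shows that each resource price is at least $-\Gamma$. Hence each port of $P_j$ has price at most $14z_j\Gamma$. Each token has price at most $\pi(P_{2m})/2+\Gamma_D\le14\Gamma$.

Finally, $-H\le11\kappa\Gamma\le Z\Gamma$ by (6). Summing gives $W\le15Z\Gamma$. □

**Theorem 1.** *Let $d$ be a non-Monge prior, and let $m\ge1$, $1\le\kappa\le4^{m-1}$ and $S\ge1$. Consider the MRF and decomposition of Lemma 3, which have $O(m)$ nodes, costs $O((m+\kappa)S)$ and a tight relaxation. For all fixed weights in $[1,\kappa]$, all stepsizes $\eta_k\in[0,S]$ and all choices of slave minimizers, the iterates of (1) from $\lambda^0=0$ satisfy*

$$F^*-F(\lambda^k)\ \ge\ \frac{2^{-m}}{15}\Big(1-\frac{\kappa}{4^m}\Big)^k\qquad\text{for all }k\ge0.\tag{7}$$

*Entropy steps do not affect the run. If imports are removed and the constraints of the slaves are made hard, (7) holds for all $\eta_k\in[0,\infty)$.*

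*Proof.* By Lemmas 3 and 5, $\delta_k=\Gamma(\pi^k)\ge W_k/(15Z)$. Lemma 4 and $W_0=2^{-m}Z$ now give (7).

The limit $S$ was used only to keep minimizers among the plans and to handle Case 1 of Lemma 4. With hard constraints, only labellings that encode plans are allowed. Without imports, Case 1 does not occur. □

**Corollary 1.** *For every non-Monge prior and every $K\ge1$, there is a decomposed MRF with $O(\log 2K)$ nodes, costs $O(\log 2K)$ and $\|\lambda^*\|_1\le34$ on which every run of (1) with unit weights and stepsizes in $[0,1]$ satisfies*

$$F^*-\max_{k\le K}F(\lambda^k)\ge\frac1{85\sqrt K}.$$

*Proof.* Take $\kappa=S=1$ and $2K\le4^m<8K$. Then $(1-4^{-m})^K\ge1/2$, so (7) is at least $1/(30\sqrt{8K})$ for all $k\le K$. □

**Remarks.** The bound stated in [1, Theorem 1] is

$$\sqrt{2/K}\,\sum_i\big(|\theta_i|\sqrt{\ln T_i}+|\lambda_i^*|T_i\big),$$

where $i$ runs over unary terms and $T_i$ counts the trees containing term $i$. On the instance of Corollary 1, its multiplier part is $O(1/\sqrt K)$ and the whole expression is $O(\log^2(2K)/\sqrt K)$. So no choice of stepsizes in $[0,1]$ beats the first by more than a constant, or the second by more than a polylogarithmic factor. The limit 1 is not small here, since it equals $\|\lambda^*\|_\infty$.

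For general weights, put $\epsilon=2^{-m}/30$. By (7), the gap stays at least $\epsilon$ for all $k\le4^m/(2\kappa)=1/(1800\kappa\epsilon^2)$.

### 4.2 Monge Priors

The next result shows that Theorem 1 covers every prior it could. Its proof combines threshold rounding, as used for convex priors in [14], with Goffin's geometric schedule [8]. Related error bounds for decomposable submodular set functions appear in [15].

**Theorem 2.** *Let $d$ be Monge. Take any MRF with prior $d$ and any tree decomposition, and put $N=\sum_a|T(a)|$. For every $\lambda$ there is a maximizer $\lambda^*$ with*

$$\|\lambda^*-\lambda\|_\infty\le(L-1)\big(F^*-F(\lambda)\big).\tag{8}$$

*Moreover, let $\bar\delta\ge\delta_0$ and $q=(1-N^{-2}L^{-3})^{1/2}$. Then (1) with unit weights and $\eta_k=\bar\delta q^k/N$ gives $\delta_k\le NL^{3/2}\bar\delta q^k$.*

*Proof.* Order the labels as in (2), and put $\delta=E^*-F(\lambda)$. Consider the perturbations

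$$\nu^t_{a,i}=\delta\sum_{l=2}^i(u^t_{a,l}-v^t_{a,l}),$$

where $u_{a,l}$ and $v_{a,l}$ are probability vectors on $T(a)$. They sum to zero over $t$ and satisfy $\|\nu\|_\infty\le(L-1)\delta$.

Let $p^t$ range over distributions on the labellings of slave $t$, and write $G^t_{a,l}=p^t(x_a\ge l)$. By the minimax theorem,

$$\max_\nu F(\lambda+\nu)=\min_{p}\Big\{\sum_t\mathbb E_{p^t}E^t_\lambda+\delta\sum_{a,\,l\ge2}\big(\max_tG^t_{a,l}-\min_tG^t_{a,l}\big)\Big\}.\tag{9}$$

Fix $p$. Draw one uniform $\omega\in(0,1)$ and set $X^t_a=\max\{l:G^t_{a,l}\ge\omega\}$. This preserves all node marginals. Up to unary terms, $d(i,j)$ is a combination of the products $[i\ge l][j\ge l']$, with coefficients that are nonpositive by (2). The rounding maximizes the expectation of each such product given the marginals. So it does not increase any expected slave energy.

The last sum in (9) bounds the probability that the $X^t$ disagree somewhere. Hence the expression in braces is at least

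$$\mathbb E\Big[\sum_tE^t_\lambda(X^t)+\delta\,[\text{the }X^t\text{ disagree}]\Big].$$

If the slaves agree, the quantity inside is the energy of a labelling, so it is at least $E^*$. If they disagree, it is at least $F(\lambda)+\delta=E^*$. Thus (9) is at least $E^*$. This proves both $F^*=E^*$ and (8).

Let $r_k$ be the Euclidean distance from $\lambda^k$ to the set of maximizers, and put $J=\sqrt{NL^3}$. By (8), $r_k\le J\delta_k$. The direction in (1) is a supergradient of squared norm at most $N$. Hence $\delta_k\le\sqrt N r_k$ and

$$r_{k+1}^2\le r_k^2-2\eta_kr_k/J+N\eta_k^2.$$

Put $\bar r_k=J\bar\delta q^k$, so that $r_0\le\bar r_0$ and $\eta_k=\bar r_k/(NJ)$. The right side is convex in $r_k$. It equals $q^2\bar r_k^2$ at $r_k=\bar r_k$, and it equals $\bar r_k^2/(NJ^2)\le q^2\bar r_k^2$ at $r_k=0$. By induction $r_k\le\bar r_k$, which gives the bound on $\delta_k$. □

### 4.3 Discussion

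**Dual Gap and Feasible Set:** For a Monge prior, (8) allows the unbounded multiplier set to be replaced by a box whose radius is $L-1$ times the gap. For every other prior this fails exponentially. In the instance of Theorem 1, only the batch is profitable at $\pi^0$, so the initial gap is $2^{1-m}$. By (5) and Lemma 5, every maximizer has $\pi_e\le0$, and hence $\mu_e\ge1$, on $P_m$. Its $\ell_\infty$-distance from the starting point is therefore at least $1/2$.

**Adaptive Stepsize:** Every shared node of our instance lies in exactly two trees. The implemented rule [1, (22)–(23)] is then (1) with unit weights and a step proportional to the primal-dual gap. If the rule is given an optimal labelling at the start, its steps are below 1 and Corollary 1 applies. With hard constraints, (7) applies for any finite primal estimates.

**Comparison with Smoothing:** Nesterov's scheme, applied to the log-sum-exp smoothing of the slaves, reaches accuracy $\epsilon$ in $O(N\sqrt{\ln L}\,\|\lambda^*\|_2/\epsilon)$ iterations [4,5]. On our instance with $\epsilon=2^{-m}/30$, this is $O(\epsilon^{-1}\log(1/\epsilon))$. The nearly quadratic separation between the two approaches thus occurs on three-label Potts models of logarithmic size, for every stepsize sequence covered by Theorem 1 with $\kappa=1$.

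**Scope:** The lower bound uses a decomposition built for the purpose, in which most nodes belong to one tree. We do not prove it for the row and column decomposition of a grid. It concerns the iterates rather than their averages, and it requires weights that are fixed over time. It weakens in proportion to $\kappa$, so exponentially unequal weights, such as weights computed from the unknown $\lambda^*$, may do better.

## 5 Conclusion

The prior determines how much stepsize tuning can improve the worst case of Mirror Descent on MRF duals. For Monge priors, a geometric schedule gives linear convergence with a polynomial iteration bound. For every other semimetric prior, an instance of logarithmic size holds the method to the $1/\sqrt K$ rate for all stepsizes below a preset limit and all fixed weights of bounded ratio. It remains open whether the same holds for grids split into rows and columns, and whether one instance can defeat weights of arbitrary ratio.
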